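# Monte Carlo Bayesian Reinforcement Learning at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning (MC-BRL) plans as if the world were one of $K$ models drawn in advance from the prior. For a continuous prior this is almost surely false, and an agent that runs long enough collects data contradicting all $K$ models. This paper asks what the policy does from then on. We consider fully observable tabular MDPs with known rewards, a diffuse prior such as the uniform one, and an optimal policy for the sampled problem. On any model with positive transition probabilities and no ties between policies, the long-run fraction of suboptimal actions is, with high probability, at most $(1-\gamma)+K^{-2/d_0}$ times a power of $\log K$. Here $d_0=|S|(|S|-1)$ counts the parameters of a single Markov chain and does not depend on the number of actions. For $\gamma$ near one, the exponent is exact on every such model that requires exploration. For non-degenerate rewards, it follows that the normalized Bayesian regret decays polynomially in $K$, uniformly in the discount factor $\gamma$.

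## 1. Introduction

A central difficulty in Bayesian reinforcement learning is planning over a continuum of models. MC-BRL (Wang et al., 2012) avoids it by drawing $K$ hypotheses from the prior once and solving the discrete POMDP $\hat{\mathcal P}$ in which one of them is true. Its published guarantee concerns average performance over the prior. It is informative when the computed policy graph has far fewer than $K$ nodes.

That guarantee leaves open what happens when the horizon is long compared with $K$. The belief then collapses onto a few hypotheses, all of them wrong. The agent follows histories that are extremely unlikely in $\hat{\mathcal P}$, so its value in $\hat{\mathcal P}$ says almost nothing about its behavior. It may also become stuck. The hypothesis that best fits the data from a bad policy is unconstrained on the actions that this policy omits, and may therefore recommend the same policy forever.

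We show that optimal planning avoids this outcome with high probability. Our setting is a fully observable tabular task with a diffuse prior. There are three results.

1. On each model with positive transitions and no ties, MC-BRL takes at most $(\log K)^C\,(1+(1-\gamma)t+K^{-2/d_0}t)$ suboptimal actions in its first $t$ steps. This holds for all $t$ simultaneously, with probability tending to one as $K$ grows.
2. If the model also requires exploration and $\gamma$ is near one, then with probability bounded away from zero MC-BRL errs forever at rate at least $K^{-2/d_0}/2$.
3. For non-degenerate rewards, the number of hypotheses needed for a given normalized Bayesian regret is bounded independently of $\gamma$.

None of these results restricts the size of the policy or adds regularization.

## 2. Background

### 2.1. MDPs and MC-BRL

Fix finite sets $S$ and $A$, each with at least two elements, an initial state, and a known reward $R(s,a,s')\in[0,1]$. Let $H=1/(1-\gamma)$. A *row* is a pair $x=(s,a)$. A model $\theta\in\Theta$ assigns a next-state distribution $\theta_x$ to each row. The space $\Theta$ has dimension $d=|A|d_0$, where $d_0=|S|(|S|-1)$.

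We write $\kappa(\theta)$ for the smallest transition probability, and call $\theta$ *positive* if $\kappa(\theta)>0$. The norm $\|\cdot\|$ is the maximum norm. The rows of a stationary policy $\sigma:S\to A$ are the pairs $(s,\sigma(s))$. The value function of a policy $\pi$ in model $\theta$ is $V^\pi_\theta$, and the optimal one is $V^\star_\theta$.

Given a prior $\mu$, let $V_\pi$ be the $\mu$-average value of $\pi$ at the initial state, and let $\pi^\star$ maximize it. MC-BRL draws $\theta^1,\dots,\theta^K$ independently from $\mu$. The POMDP $\hat{\mathcal P}$ has an observed state $s$ and a fixed hidden index $k$, initially uniform, and moves according to $\theta^k$. Its belief at time $t$ is $b_t$, its values are $\hat V_\pi$, and $\hat\pi^\star$ is any of its optimal deterministic policies.

### 2.2. Related Works

Wang et al. (2012) bound the normalized Bayesian regret by roughly $\sqrt{|\hat\pi||S|\log|\hat\pi|/K}$ plus the solver's error, where $|\hat\pi|$ is the size of the policy graph. Tamar et al. (2022) study the same empirical problem and a regularized version, with bounds that deteriorate with the horizon. Rimon et al. (2022) obtain a normalized bound independent of the horizon by smoothing the sample into a density. This restores the continuous planning problem that MC-BRL removes. Their analysis, like that of Simchowitz et al. (2021), uses the total variation distance between priors, which equals one for MC-BRL.

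Gopalan & Mannor (2015) bound the mistakes of Thompson sampling on a finite set of models containing the truth. Zhou et al. (2022) drop that assumption for bandits and give a necessary condition for particles to survive. Self-confirming errors are classical in adaptive control (Borkar & Varaiya, 1979). Esponda & Pouzo (2016) describe steady states of misspecified Bayesian planners. Such descriptions do not give the probability of reaching a bad steady state, which is what we need.

The closest work in technique is Fudenberg & He (2026), who prove uniformly vanishing regret for patient Bayesians with Dirichlet-like priors. They combine a lower bound on posterior mass with a comparison of predicted and actual behavior over epochs. Our treatment of early times follows the same pattern. With finitely many hypotheses, the posterior mass near the truth need not stay bounded below, and later times need a different argument. We also use the device of known state-action pairs (Kearns & Singh, 2002). Lemma 6 plays the role of Stone's (1977) lemma for nearest neighbors.

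## 3. MC-BRL Outside Its Sample

### 3.1. Setting

**Priors.** Except in Section 5.3, the prior is *diffuse*: it has a density $f$ on $\Theta$ with
$$c_0\,\kappa(\theta)^\beta\le f(\theta)\le 1/c_0$$
for some $c_0>0$ and $\beta\ge0$. This includes every product of Dirichlet distributions with parameters at least one. Rows need not be independent.

**Policies.** A deterministic policy is *$\delta$-optimal throughout* if, after every history it can generate, its continuation is within $\delta$ of optimal for $\hat{\mathcal P}$ at the current state and belief. Almost surely all such histories have positive probability in $\hat{\mathcal P}$. Hence $\hat\pi^\star$ is $0$-optimal throughout.

**Models.** For a stationary policy $\sigma$, define
$$\Delta^\sigma_\theta(s,a)=V^\sigma_\theta(s)-\sum_{s'}\theta_{sas'}\big(R(s,a,s')+\gamma V^\sigma_\theta(s')\big).$$
A model is *$L$-generic* if $\kappa(\theta)\ge1/L$ and $|\Delta^\sigma_\theta(s,a)|\ge1/L$ for all $\sigma$, $s$ and $a\ne\sigma(s)$. It then has a unique optimal stationary policy $\sigma_\theta$. A *mistake* is a step with $a_t\ne\sigma_\theta(s_t)$, and $N_t$ counts the mistakes before time $t$.

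A positive model is *tie-free* if no two stationary policies differing in exactly one state have the same long-run average reward. Such a model is $L$-generic for some fixed $L$ and all $\gamma$ near one (Section A). The reward is *non-degenerate* if a tie-free model exists.

A tie-free model $\theta$ *requires exploration* if another tie-free model agrees with it on the rows of its average-optimal policy but has a different average-optimal policy. Such alternatives are standard in regret lower bounds (Burnetas & Katehakis, 1997).

### 3.2. Why the Policy Corrects Itself

Suppose the agent has mostly followed $\sigma_\theta$. Every hypothesis with appreciable weight is then accurate on the rows of $\sigma_\theta$. A hypothesis that recommends another policy must therefore be wrong about one of that policy's rows. Following the recommendation exposes the error.

The agent thus needs a hypothesis that is precise on $d_0$ coordinates and only roughly right on the others. The sample contains one with error about $K^{-1/d_0}$. Its log-likelihood falls behind that of the truth at rate about $K^{-2/d_0}$. We show that each unit of this deficit causes only polylogarithmically many mistakes.

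The main obstacle is that optimal planning can explore for a long time in order to separate two nearly tied hypotheses. We show that such hypotheses never dominate the belief, and that otherwise they cannot impose much exploration on the rest.

## 4. Theoretical Analysis

The first theorem applies to an individual model. All three proofs are in the supplementary material below.

**Theorem 1.** *For a diffuse prior there is a constant $C$, depending only on $|S|,|A|,c_0,\beta$, with the following property. Let $\gamma\in(0,1)$, $K\ge2$ and $L\ge\max\{\log K,\delta\}$. Let $\theta$ be $L$-generic, and run in $\theta$ a policy that is $\delta$-optimal throughout for $\hat{\mathcal P}$. With probability at least $1-C/L$ over the hypotheses and the trajectory,*
$$N_t\le L^C\big(1+(1-\gamma)t+K^{-2/d_0}\,t\big)\qquad\text{for all }t\ge0.$$

For a fixed tie-free model, take $L=\log K$. Then $K=\lceil H^{d_0/2}\rceil$ hypotheses keep the number of mistakes in the first $H$ steps polylogarithmic, with probability tending to one as $H\to\infty$. In comparison, covering $\Theta$ at the statistical resolution $H^{-1/2}$ takes order $H^{|A|d_0/2}$ points. The number of actions does enter the constant $C$.

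The power of $K$ cannot be improved.

**Theorem 2.** *Let the prior be diffuse, and let $\theta$ be a tie-free model that requires exploration. There are $c>0$, $\gamma_0<1$ and $K_0$ such that, for $\gamma\ge\gamma_0$ and $K\ge K_0$, the policy $\hat\pi^\star$ run in $\theta$ satisfies*
$$N_t\ge\tfrac12K^{-2/d_0}\,t\qquad\text{for all }t\ge K^2$$
*with probability at least $c$. The same constants serve in a neighborhood of $\theta$.*

On such a model, when $H\ge K^{2/d_0}$, the two bounds on the long-run mistake rate agree up to a power of $\log K$. The mistakes persist because a wrong hypothesis that fits the optimal policy best keeps regaining weight and has to be refuted again.

The last theorem concerns the criterion of Wang et al. (2012). Define
$$\mathcal R(K,\gamma)=(1-\gamma)\,E\big[V_{\pi^\star}-V_{\hat\pi^\star}\big].$$

**Theorem 3.** *For a diffuse prior and a non-degenerate reward, there are $C,\alpha>0$ such that*
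$$\sup_{\gamma\in(0,1)}\mathcal R(K,\gamma)\le CK^{-\alpha}.$$
*If some tie-free model requires exploration, then $\liminf_{\gamma\to1}\mathcal R(K,\gamma)\ge cK^{-2/d_0}$ for some $c>0$ and all large $K$.*

The exponents in Theorem 3 do not match. Averaging over the prior includes nearly tied models, for which Theorem 1 is weak, and the resulting $\alpha$ is small.

## 5. Examples

We first give a family of tasks satisfying the assumptions. We then show that two of the assumptions cannot simply be dropped.

### 5.1. Rewards Attached to States

Let $R$ be a non-constant function of $s'$ alone, and let the vector $w$ move unit mass from a worse state to a better one. Let each row of action $a$ be the uniform distribution plus $\eta j_aw$, with distinct numbers $j_a$. Up to an additive constant, the average reward of $\sigma$ is
$$\frac{\eta\langle w,R\rangle}{|S|}\sum_s j_{\sigma(s)}+O(\eta^2).$$
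The model is therefore tie-free for small $\eta>0$. Raising a non-maximal $j_a$ above the others shows that it requires exploration.

### 5.2. Near-Optimality at the Initial Belief Only

The condition $\hat V_{\hat\pi^\star}-\hat V_{\hat\pi}\le\delta$ is not enough for Theorem 3, for any fixed $\delta>0$.

Fix $K$ and follow $\hat\pi^\star$ for $T=\lceil\sqrt H\rceil$ steps. Compare the empirical distribution of the most used row with that row in each hypothesis. If all distances exceed $T^{-1/4}$, switch forever to a fixed stationary policy that is suboptimal for some tie-free model. Otherwise continue with $\hat\pi^\star$.

Under each hypothesis, Hoeffding's inequality bounds the switching probability by $CTe^{-c\sqrt T}=o(1/H)$. So the loss in $\hat{\mathcal P}$ tends to zero as $\gamma\to1$. Under almost every true model, the switching probability tends to one. The policy $\pi^\star$ asymptotically earns the optimal average reward (Section F), so the normalized regret tends to a positive constant independent of $K$. In particular, Theorem 3 cannot be derived from uniform convergence of $\hat V_\pi$ to $V_\pi$.

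### 5.3. A Prior That Is Not Diffuse

For the following task, no fixed finite set of hypotheses from the support of the prior works at all horizons, whatever their weights.

Take unit quaternions $g_1,g_2,g_3$ that freely generate a free group, as in the Banach–Tarski construction (Wagon, 1985). The parameter consists of a uniform unit quaternion $u$ and an independent fair bit $y$. Let $q$ be a continuous injection from unit quaternions to distributions on five points.

The agent either quits and receives $0.6$ per step, or irreversibly enters one of three rooms with five states each. Waiting in room $i$ pays nothing and redraws the state from $q(g_i^yu)$. At any time the agent may make one guess of $y$. It then receives $1$ per step if right and $0$ if wrong. Under the prior, $g_i^yu$ is independent of $y$, so entering has normalized value at most $1/2$.

Now let $\nu$ be any finitely supported distribution on pairs $(u,y)$. Under $\nu$, waiting identifies $g_i^yu$ with arbitrarily high probability. The best guess given this point errs with probability
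$$e_i=\sum_u\min\{\nu(g_iu,0),\nu(u,1)\}.$$
The graph joining $(u,1)$ to each $(g_iu,0)$ is a forest, since a cycle would give a relation among the $g_i$. Root its components and charge each edge to its child. This gives $e_1+e_2+e_3\le1$.

Some room thus has limiting value at least $2/3$ under $\nu$. For $\gamma$ near one the planner enters, and its normalized regret is at least $0.1-o(1)$.

## 6. Conclusion

On generic tabular models with a diffuse prior, MC-BRL continues to act well after the data have contradicted all of its hypotheses. When exploration is required and the horizon is long, its residual mistake rate has exponent $2/d_0$ in $K$. The results are asymptotic, and the constants are too large to say anything about samples of practical size. The exact exponent of the Bayesian regret remains open, as do extensions to tied parameters and partial observability.

---

# Supplementary Material

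In Sections A–D, the constants $C,c_1,c_2,\dots$ depend only on $|S|,|A|,c_0,\beta$, and $C$ may change from line to line. We may assume that $L$ is a sufficiently large integer. Since $N_t\le t$, we may also assume that
$$K,\ H\ \ge\ L^{c_6},\tag{1}$$
where $c_6$ is chosen after all the other constants. Otherwise Theorem 1 holds trivially.

## A. Generic Models

Let $\Delta_\phi\ge0$ denote $\Delta^\sigma_\phi$ for a policy $\sigma$ optimal in $\phi$. Telescoping gives, for every policy $\pi$,
$$V^\star_\phi(s)-V^\pi_\phi(s)=E^\pi_\phi\sum_t\gamma^t\Delta_\phi(s_t,a_t).\tag{2}$$

On positive models, geometric mixing makes $(1-\gamma)V^\sigma_\phi$ and the differences $V^\sigma_\phi(s)-V^\sigma_\phi(s')$ converge locally uniformly as $\gamma\to1$. So $\Delta^\sigma_\phi(s,a)$ extends continuously to $\gamma=1$. There it equals the loss in average reward from switching to $a$ at $s$, divided by the stationary probability of $s$ after the switch. Consequently, for $\gamma$ near one, all models near a tie-free model are $L$-generic for a common $L$ and share its average-optimal policy.

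**Lemma 1.** *(a) The values of $V^\star_\phi$ differ by at most $1/\kappa(\phi)$. Hence $\Delta_\phi\le1+1/\kappa(\phi)$.*

*(b) Let $\phi$ be $h$-generic with $h$ large, and let $\sigma'$ be an optimal stationary policy for $\psi$. If $\|\psi_x-\phi_x\|\le h^{-4}$ on all rows of $\sigma_\phi$ and $\sigma'$, then $\sigma'=\sigma_\phi$.*

*Proof.* (a) The time $T$ to reach $s$ from $s'$ has mean at most $1/\kappa(\phi)$, and
$$V^\star_\phi(s')\ge E[\gamma^T]V^\star_\phi(s)\ge V^\star_\phi(s)-E[T].$$

(b) Let $V=V^\star_\phi$, and put
$$\tilde\Delta(s,a)=V(s)-\sum_{s'}\psi_{sas'}\big(R(s,a,s')+\gamma V(s')\big).$$
By (a), on the stated rows $|\tilde\Delta-\Delta_\phi|\le\xi:=|S|h^{-4}(1+h)$. As in (2), $V-V^\pi_\psi$ is the expected discounted sum of $\tilde\Delta$ under $\psi$. For $\pi=\sigma_\phi$ this sum is at most $\xi H$.

Suppose $\sigma'(s)\ne\sigma_\phi(s)$ and start $\sigma'$ at $s$. At every time the state is $s$ with probability at least $1/(2h)$. So the sum is at least $H/(2h^2)-\xi H>\xi H$, contradicting the optimality of $\sigma'$. ∎

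**Lemma 2.** *Let $B\subseteq\Theta$ be a convex body containing an $L$-generic model $\theta$. The fraction of its volume on which $\kappa<u$ is at most $CLu$. For $h\ge1$, the fraction that is not $h$-generic is at most $CLh^{-1/(|S|+1)}$.*

*Proof.* We use the inequality of Brudnyi & Ganzburg (1973). For a nonzero polynomial $p$ of degree at most $j$ and a convex body $B\subset\mathbb R^d$, the fraction of $B$ on which $|p|\le u$ is at most $4d\,(u/\sup_B|p|)^{1/j}$. Applying it to each transition probability proves the first claim.

Let $P$ be the transition matrix of $\sigma$ in $\phi$, and let $J(\phi)=\det(I-\gamma P)/(1-\gamma)$. Apart from one eigenvalue $1$, the eigenvalues of $P$ have modulus at most $1-\kappa(\phi)$. Thus
$$\kappa(\phi)^{|S|-1}\le|J(\phi)|\le2^{|S|-1}.$$
By Cramer's rule, $p(\phi)=J(\phi)\Delta^\sigma_\phi(s,a)$ is a polynomial of degree at most $|S|+1$. For $a\ne\sigma(s)$ we have $|p(\theta)|\ge L^{-|S|}$. Also $|\Delta^\sigma_\phi(s,a)|<1/h$ implies $|p(\phi)|\le2^{|S|-1}/h$. Apply the inequality and sum over $\sigma,s,a$. ∎

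## B. Planning in the Sampled POMDP

Write $\kappa_k=\kappa(\theta^k)$. The sample is *separated* if $\kappa_k\ge K^{-2}$ and $\|\theta^j_x-\theta^k_x\|\ge K^{-3}$ for all $j\ne k$ and all $x$. The density is bounded, so this fails with probability at most $C/K$.

For a given starting state $s$, let $\rho_k(\pi)=V^\star_{\theta^k}(s)-V^\pi_{\theta^k}(s)$. Planning at belief $b$ means minimizing $\sum_kb(k)\rho_k(\pi)$. Randomization does not lower this minimum.

**Lemma 3.** *Suppose the sample is separated and $K$ is large.*

*(a) For each stationary $\sigma$ there is a policy $\bar\sigma$ with $\rho_k(\bar\sigma)\le3K^9$ for all $k$, and $\rho_k(\bar\sigma)\le1/K$ whenever $\sigma$ is optimal for $\theta^k$.*

*(b) Let $h\ge\log K$ be a large integer. If $\pi$ is $\delta$-optimal at $(s,b)$, then*
$$\sum_{k:\ \theta^k\text{ is }h\text{-generic}}b(k)\rho_k(\pi)\le2\Big(\delta+h^{12}+1+\sum_k\frac{b(k)}{\kappa_k}\Big).$$

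*Proof.* (a) Follow $\sigma$ for $K^7$ steps. Afterwards act optimally for the current maximum-likelihood hypothesis.

On every row, two hypotheses have Bhattacharyya coefficient at most $1-K^{-6}/2$. Markov's inequality for the square root of the likelihood ratio shows that, under $\theta^k$, the estimate at time $t$ is wrong with probability at most $K(1-K^{-6}/2)^t$. Each term of (2) is at most $2K^2$. The first phase therefore costs at most $2K^9$, and nothing if $\sigma$ is optimal. The second costs at most $4K^9e^{-K/2}\le1/K$.

(b) We compare $\pi$ with the following policy $\pi'$.

1. Act uniformly at random for $h^{12}$ steps.
2. If each row was used at least $h^{10}$ times, estimate it from its first $h^{10}$ outcomes. If the estimate is within $h^{-4}/2$ of an $h$-generic model $\phi$, *certify* $\sigma_\phi$ for one such $\phi$.
3. Continue until the state is $s$.
4. If a policy $\sigma$ was certified, run $\bar\sigma$. Otherwise discard the data and run $\pi$ from its beginning.

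Let $p_k$ be the probability of certification under $\theta^k$. By Hoeffding's inequality, an estimate with error above $h^{-4}/2$ has probability at most $Ce^{-h^2/2}\le K^{-10}$. Outside that event, any certified policy is optimal for $\theta^k$ by Lemma 1(b).

If $\theta^k$ is $h$-generic, each step after the first uses any given row with conditional probability at least $1/(h|A|)$. Hence $p_k\ge1/2$ for these $k$.

The first three stages take expected time at most $h^{12}+1/\kappa_k$, and a delay of $T$ steps costs at most $T$. Using (a),
$$\rho_k(\pi')\le h^{12}+1/\kappa_k+1+(1-p_k)\rho_k(\pi).$$
Substitute this into $\sum_kb(k)\rho_k(\pi)\le\delta+\sum_kb(k)\rho_k(\pi')$ and cancel. We obtain
$$\sum_kb(k)p_k\rho_k(\pi)\le\delta+h^{12}+1+\sum_kb(k)/\kappa_k,$$
which proves the claim. ∎

## C. Beliefs Under the True Model

Fix an $L$-generic true model $\theta$. Put $\sigma=\sigma_\theta$ and $\varepsilon=L^{-4}$. This section applies to any policy.

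At time $t$, let $n_x$ be the number of uses of row $x$ and $\tilde\theta_x$ its empirical distribution. Define
$$z_x=n_x\mathrm{KL}(\tilde\theta_x\|\theta_x),\qquad Z_t=\sum_xz_x,\qquad D_t(\phi)=\sum_xn_x\|\phi_x-\theta_x\|^2.$$
The log-likelihood of $\theta$ minus that of $\phi$ is $\ell_t(\phi)=\sum_x\ell_{t,x}(\phi)$, where $\ell_{t,x}(\phi)=n_x\mathrm{KL}(\tilde\theta_x\|\phi_x)-z_x$. We use two bounds:
$$\ell_t(\phi)\ge D_t(\phi)-2Z_t,\tag{3}$$
$$\ell_{t,x}(\phi)\le z_x+2\kappa(\theta)^{-2}n_x\|\phi_x-\theta_x\|^2\quad\text{if }\|\phi_x-\theta_x\|\le\kappa(\theta)/2.\tag{4}$$

For (3), Pinsker's inequality and the triangle inequality give
$$\|\phi_x-\theta_x\|^2\le\mathrm{KL}(\tilde\theta_x\|\phi_x)+\mathrm{KL}(\tilde\theta_x\|\theta_x).$$
For (4), let $u=\phi_x/\theta_x-1$ coordinatewise. Then $\langle\theta_x,u\rangle=0$ and $-\log(1+u)\le-u+u^2$. Therefore
$$\ell_{t,x}(\phi)\le n_x\big(\|\tilde\theta_x-\theta_x\|_1\|u\|+\|u\|^2\big)\le z_x+\tfrac32n_x\|u\|^2.$$

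**Lemma 4.** *With probability at least $1-C/L$, we have $Z_t\le C\log(L\log(t+2))$ for all $t$, and each state is visited at least $t/(2L)$ times before each time $t\ge L^2$.*

*Proof.* Draw the successive outcomes of each row in advance. We use a standard peeling argument (cf. Garivier & Cappé, 2011). For Bernoulli sample means $\tilde p_n$, the maximal Chernoff bound is
$$\Pr\big(\exists n\ge m:\mathrm{kl}(\tilde p_n,p)\ge u/m\big)\le2e^{-u}.$$
Take $m=2^j$ and $u=\log(L(j+1)^2)$, and sum over $j\ge0$, rows and next states. Outside probability $C/L$, we have $n\,\mathrm{kl}\le2\log(L(j+1)^2)$ whenever $2^j\le n<2^{j+1}$. A multinomial divergence is at most the sum of its coordinatewise binary divergences, which proves the first claim.

The visit count dominates a $\mathrm{Binomial}(t-1,1/L)$ variable. Summing Chernoff bounds over $t\ge L^2$ proves the second. ∎

For radii $r=(r_x)$, define
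$$B(r)=\{\phi\in\Theta:\|\phi_x-\theta_x\|\le r_x\text{ for all }x\},\qquad v(r)=\prod_xr_x^{|S|-1}.$$

**Lemma 5.** *Fix $h\ge1$ and let $c_1=\beta+3$. With probability at least $1-C/L$, the sample is separated and, whenever all $r_x\in[1/K,1]$:*

*(i) $\sum_{\theta^k\in B(r)}1/\kappa_k\le L^CKv(r)$;*

*(ii) at most $L^Ch^{-1/(|S|+1)}Kv(r)$ hypotheses in $B(r)$ are not $h$-generic;*

*(iii) if $Kv(r)\ge L^{c_1}$, then $B(r)$ contains at least $L^{-c_1}Kv(r)$ hypotheses.*

*The constants do not depend on $h$.*

*Proof.* The volume of $B(r)$ is at most $Cv(r)$. Contracting each row of $\Theta$ towards $\theta_x$ by the factor $r_x/2$ gives a subset of $B(r)$ on which $\kappa\ge1/(2L)$. So $\mu(B(r))\ge L^{-\beta-1}v(r)$.

There are at most $(2+\log_2K)^{|S||A|}\le L^C$ vectors of dyadic radii in $[1/(2K),1]$. By Lemma 2, the average of $\min(1/\kappa,K^2)$ over each box is at most $CL\log K$. The same lemma bounds the non-generic fraction. Markov's inequality and a union bound give (i) and (ii) for dyadic radii, on the event of separation.

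A dyadic box with $Kv(r)\ge2^{-d}L^{c_1}$ has expected count at least $2^{-d}L^2$. By Chernoff's inequality, outside probability $1/L$ all such boxes contain at least half their expected count. Rounding radii up for (i) and (ii), and down for (iii), changes $v$ by a factor of at most $2^d$. ∎

Let $G$ be the set of $h$-generic hypotheses that are within $\varepsilon$ of $\theta$ on every row of $\sigma$.

**Lemma 6.** *There are constants $c_2,c_3$ such that, with $h=L^{c_2}$, the following hold on the events of Lemmas 4 and 5:*

*(a) $\sum_kb_t(k)/\kappa_k\le L^{c_3}$ for all $t$;*

*(b) the hypotheses that are not $h$-generic have total belief at most $1/4$ for all $t$;*

*(c) $b_t(G)\ge L^{-c_3}$ for $t\le K^{1/d}$.*

*Moreover, at least half of the hypotheses in any box covered by Lemma 5(iii) are $h$-generic.*

*Proof.* The last statement follows from Lemma 5(ii) and (iii) for a large integer $c_2$.

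Fix $t$. Put $r_x(\lambda)=\min\{\varepsilon,\sqrt{\lambda/n_x}\}$, with value $\varepsilon$ if $n_x=0$. Let $\lambda$ be the least number at least $L^{-2}$ such that $Kv(r(\lambda))\ge L^{c_1}$. It exists by (1). Write $r=r(\lambda)$.

Each $r_x\ge v(r)\ge1/K$, so $n_x\le\lambda K^2$ for every row. Lemma 4 then gives $Z_t\le C(\log L+\lambda)$. The box $B(r)$ contains at least $L^{-c_1}Kv(r)\ge1$ hypotheses. By (4), each has $\ell_t\le C(L^2\lambda+\log L)$.

By (3), a hypothesis with $D_t>L^4\lambda$ has $\ell_t$ larger than this by at least $4\log K$. Its belief is therefore at most $K^{-4}$. All remaining hypotheses lie in $B(r')$, where $r'_x=\min\{1,L^4r_x\}$. Note that $v(r')\le L^{4d}v(r)$.

We claim that
$$b_t(k)\le\frac{L^C}{Kv(r)}\qquad\text{for every }k.\tag{5}$$
If $\lambda>L^{-2}$, then $Kv(r)=L^{c_1}$ by continuity and (5) is trivial. If $\lambda=L^{-2}$, every hypothesis has weight $e^{-\ell_t}\le L^C$, and those in $B(r)$ have weight at least $L^{-C}$. This also gives (5).

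Now apply Lemma 5 to $B(r')$. By (5), the sum in (a) is at most $L^C+K^{-1}$. The mass in (b) is at most $L^Ch^{-1/(|S|+1)}+K^{-3}$, which is below $1/4$ for large $c_2$.

Finally, let $t\le K^{1/d}$. Then $Kv(r(L^{-2}))\ge L^{-4d}\sqrt K\ge L^{c_1}$, so $\lambda=L^{-2}$. The $h$-generic hypotheses in $B(r)$ belong to $G$ and have total weight at least $L^{-C}Kv(r)$. The hypotheses in $B(r')$ carry at least half the belief and, by Lemma 5(i), have total weight at most $L^CKv(r)$. This proves (c). ∎

## D. Proof of Theorem 1

Fix a sample as in Lemma 5, with $h$ as in Lemma 6. Let $M=L^{c_4}\ge h^2$, where the integer $c_4$ is determined in Step 2 from $c_2$ and $c_3$ alone.

**Step 1: A reference hypothesis.** Consider the box with radius $r_1=L^{c_5}K^{-1/d_0}$ on the rows of $\sigma$ and radius $r_2=(4ML^{12})^{-1/2}$ on the other rows. Choose $c_5$ so that
$$Kv=L^{c_5d_0}r_2^{\,d-d_0}\ge L^{c_1}.$$
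By (1), both radii lie in $[1/K,\varepsilon]$. The box therefore contains a hypothesis $\theta^\circ\in G$.

Define the nondecreasing quantity
$$\Lambda_t=L^3\big(1+tr_1^2+N_tr_2^2\big).$$
On the event of Lemma 4 we have $Z_t\le C(L+t/K)$, and $1/K\le r_1^2$ because $d_0\ge2$. So (4) gives
$$\ell_t(\theta^\circ)+2Z_t+4\log K\le\Lambda_t.\tag{6}$$

A row is *known* at time $t$ if $n_x\ge L^8\Lambda_t$. A hypothesis is *refuted* if it differs from $\theta$ by more than $\varepsilon$ on a known row. Call a time $t$ *regular* if
$$\sum_k\frac{b_t(k)}{\kappa_k}\le L^{c_3},\qquad b_t(\text{refuted})\le K^{-3}b_t(G),\qquad b_t(G)\ge L^{-c_3}.$$
Given $\theta$ and the sample, these notions depend only on the history.

On the event of Lemma 4, the first condition always holds by Lemma 6(a). A refuted hypothesis has $D_t>\Lambda_t$. By (3) and (6), its belief is at most $K^{-4}$ times that of $\theta^\circ$, so the second condition always holds too.

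On the same event, the third condition holds for $t\le K^{1/d}$ by Lemma 6(c). It also holds whenever all rows of $\sigma$ are known. In that case every unrefuted $h$-generic hypothesis lies in $G$, and Lemma 6(b) applies.

**Step 2: Epochs.** Divide time into epochs starting at $0=t_0<t_1<\cdots$. An epoch ends as soon as it has used a row that was unknown at its start, or has made $M$ mistakes, or has lasted $\lfloor H\rfloor$ steps. It is *full* if it contains $M$ mistakes and uses only rows known at its start.

Let $Q$ be the law of the trajectory when the same policy runs in a model drawn uniformly from $G$. Mistakes are still measured against $\sigma$. We claim that an epoch starting at a regular time $t$ is full with conditional $Q$-probability at most $1/4$.

Take an unrefuted $\theta^k\in G$, with optimal policy $\sigma_k$. Let $\rho_k$ be the regret in $\theta^k$ of the continuation policy at time $t$. Let $X$ count the steps of the epoch that deviate from $\sigma_k$. Each has gap at least $1/h$ and discount at least $1/e$. By (2), $E_kX\le3h\rho_k$.

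- If $\sigma_k=\sigma$, a full epoch has $X\ge M$.
- If $\sigma_k\ne\sigma$, Lemma 1(b) applied to $\theta$ gives a row $(s,\sigma_k(s))$ on which $\theta^k$ differs from $\theta$ by more than $\varepsilon$. This row is unknown, since $\theta^k$ is unrefuted. A full epoch never uses it, so each visit to $s$ counts towards $X$. A full epoch also lasts at least $M$ steps. Under $\theta^k$, the next $M$ steps contain at least $M/(4h)$ visits to $s$ with probability at least $15/16$.

In both cases, Markov's inequality gives $\Pr_k(\text{full})\le1/16+12h^2\rho_k/M$. Under $Q$, the conditional weights are $b_t(k)/b_t(G)$. Regularity and Lemma 3(b) now give
$$Q(\text{full}\mid\text{history})\le K^{-3}+\frac1{16}+\frac{24h^2L^{c_3}\,(L+h^{12}+1+L^{c_3})}{M}.$$
This is at most $1/4$ for large $c_4$.

**Step 3: Change of measure.** Let $F_i$ count the full epochs among the first $i$. Let $\omega_i$ be the history at time $t_i$, and let $P_\theta$ be its true law. Define
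$$Y_i=2^{2F_i-i}\,\frac{Q(\omega_i)}{P_\theta(\omega_i)},$$
stopped at the first $i$ for which $t_i$ is not regular. Before stopping, Step 2 gives
$$E_\theta[Y_{i+1}\mid\omega_i]\le Y_i\big(\tfrac14\cdot2+\tfrac34\cdot\tfrac12\big)\le Y_i.$$
By the maximal inequality for nonnegative supermartingales, $\sup_iY_i\le L$ with probability at least $1-1/L$. From now on assume this event and that of Lemma 4.

Suppose $t_0,\dots,t_{i-1}$ are regular. By (6),
$$\frac{Q(\omega_i)}{P_\theta(\omega_i)}\ge\frac{e^{-\ell_{t_i}(\theta^\circ)}}K\ge e^{-\Lambda_{t_i}}.$$
Hence $2F_i-i\le3\Lambda_{t_i}$.

An epoch that is not full either has length $\lfloor H\rfloor$ or uses an unknown row. At most $2t_i/H$ of the first $i$ epochs are of the first kind. Each epoch of the second kind raises a row count that was below $L^8\Lambda_{t_i}$. So there are at most $|S||A|(L^8\Lambda_{t_i}+1)$ of them. Therefore
$$i=(2F_i-i)+2(i-F_i)\le L^9\big(\Lambda_{t_i}+t_i/H\big).$$

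For $t_i\le t\le t_{i+1}$, it follows that $N_t\le M(i+1)\le2ML^9(\Lambda_t+t/H)$. The coefficient of $N_t$ on the right is $2ML^{12}r_2^2=1/2$. Thus
$$N_t\le4ML^{12}\big(1+tr_1^2+t/H\big).\tag{7}$$

**Step 4: Induction.** We show that $t=t_i$ is also regular. If $t\le K^{1/d}$, this was shown in Step 1. Otherwise, (1) and (7) give
$$N_t\le t/L^{14},\qquad\Lambda_t\le3t/L^{11}.$$
By Lemma 4, each row of $\sigma$ has been used at least $t/(2L)-N_t\ge L^8\Lambda_t$ times. All these rows are known, so $t_i$ is regular.

By induction, (7) holds for all $t$. Since $r_1^2=L^{2c_5}K^{-2/d_0}$, this is the stated bound. The total failure probability is at most $C/L$. ∎

## E. Proof of Theorem 2

Constants may now depend on $R$ and $\theta$. Let $\theta'$ witness that $\theta$ requires exploration, and let $\sigma\ne\sigma'$ be their average-optimal policies. Choose $h_0$ and $\gamma_0$ as follows: for $\gamma\ge\gamma_0$, every model within $1/h_0$ of $\theta$ or of $\theta'$ is $h_0$-generic, with optimal policy $\sigma$ or $\sigma'$ respectively.

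Put $r=K^{-1/d_0}$, and fix $m$ with $m^2/(8h_0)\ge2h_0^2+\log h_0+4$. Define two sets of models:

- $W$ consists of those within $mr$ of $\theta$ on the rows of $\sigma$;
- $U\subseteq W$ consists of those within $r$ of $\theta$ on these rows and within $1/h_0$ of $\theta'$ on all rows.

For large $K$, $\mu(U)\ge c/K$ and $\mu(W)\le C/K$. The probability that exactly one hypothesis $\theta^j$ lies in $W$, and that it lies in $U$, is $K\mu(U)(1-\mu(W))^{K-1}$. This is bounded away from zero.

We intersect this event with three others, each of probability tending to one:

- the sample is separated;
- the bound on $Z_t$ in Lemma 4 holds with $L=\lceil\log K\rceil$;
- for every $t\ge K$, each state is visited at least $t/(4h_0)$ times during $[t/2,t)$.

The last follows by summing Chernoff bounds. The second implies $Z_t\le r^2t$ for $t\ge K^2/2$, because then $r^2t\ge t/K\ge\sqrt{t/2}$.

Suppose $t\ge K^2/2$ and $N_t\le r^2t$. Each row of $\sigma$ has been used at least $t/(8h_0)$ times. By (3) and (4), for $k\ne j$,
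$$\ell_t(\theta^k)\ge\frac{m^2r^2t}{8h_0}-2Z_t,\qquad\ell_t(\theta^j)\le2h_0^2r^2t+Z_t+N_t\log h_0.$$
The difference is at least $r^2t\ge K/2$. So $1-b_t(j)\le Ke^{-K/2}$.

By Lemma 3(a) applied to $\sigma'$, some policy has belief-averaged regret at most $1/K+3K^{10}e^{-K/2}$. Any policy whose first action differs from $\sigma'(s_t)$ has belief-averaged regret at least $b_t(j)/h_0$, which is larger. Hence $\hat\pi^\star$ plays $\sigma'(s_t)$.

Now suppose $N_T<r^2T/2$ for some $T\ge K^2$. The preceding argument applies at every $t\in[T/2,T)$, so the agent follows $\sigma'$ throughout that interval. It then makes at least $T/(4h_0)$ mistakes, a contradiction for large $K$.

For any true model within $1/(2h_0)$ of $\theta$, center the conditions on the rows of $\sigma$ at that model. All estimates hold with common constants. ∎

## F. Proof of Theorem 3

**Long horizons.** For $\gamma$ near one, some model is generic at a fixed level. By Lemma 2 with $B=\Theta$, the models that are not $\sqrt L$-generic have prior mass at most $CL^{-1/(2|S|+2)}$.

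Let $\theta$ be $\sqrt L$-generic, with $L\ge\log K$. Each mistake contributes at most $1+\sqrt L$, before discounting, to (2). On the event of Theorem 1, the discounted number of mistakes is
$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}N_t\le L^C\big(2+HK^{-2/d_0}\big).$$
On the complementary event, of probability at most $C/L$, it is at most $H$. Averaging over $\theta$ and the sample gives
$$(1-\gamma)\,E\big[V^\star_\theta-V^{\hat\pi^\star}_\theta\big]\le CL^{-1/(2|S|+2)}+L^C\big(H^{-1}+K^{-2/d_0}\big).\tag{8}$$
The left side is at least $\mathcal R(K,\gamma)$. For large $K$ and $H\ge K^{1/(2d+4)}$, take $L$ to be a sufficiently small fixed power of $K$. Then (8) is at most $CK^{-\alpha}$.

**Short horizons.** Partition $\Theta$ into at most $C\eta^{-d}$ cells of diameter at most $\eta=K^{-1/(d+2)}$. By coupling, the value of any policy varies by at most $CH^2\eta$ within a cell. The empirical cell frequencies have expected $\ell_1$ error at most $C\sqrt{\eta^{-d}/K}=C\eta$. Hence
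$$E\sup_\pi|V_\pi-\hat V_\pi|\le CH^2\eta.$$
For $H<K^{1/(2d+4)}$, this gives $\mathcal R(K,\gamma)\le CH\eta\le CK^{-1/(2d+4)}$. The upper bound follows.

**Lower bound.** Apply (8) with $K=\lceil H\rceil$ and $L=\log K$. Since $\pi^\star$ is at least as good as any policy,
$$(1-\gamma)\big(E\,V^\star_\theta-V_{\pi^\star}\big)\to0\qquad\text{as }\gamma\to1.\tag{9}$$

Now fix a large $K$. Theorem 2 holds on a neighborhood of positive prior mass, on which each mistake has gap at least $1/h_0$. By (2), the left side of (8) is at least
$$cK^{-2/d_0}(1-\gamma)^2\sum_{t\ge K^2}t\gamma^{t-1},$$
which tends to $cK^{-2/d_0}$ as $\gamma\to1$. Subtracting (9) completes the proof. ∎
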